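# A short proof of the tight approximation ratios for a bilevel knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bilevel knapsack problem of Chen and Zhang, a leader and a selfish follower fill separate knapsacks from $n$ items with positive weights and non-negative profits. If both pack item $i$, its profit changes by $a_i$ for each of them. Qiu and Kern gave an approximation scheme for the cooperative version and derived tight guarantees for the leader, measured against the cooperative optimum. We give short, self-contained proofs of both results. The scheme attains a factor $1-2/k$ in $O(n^{k+5})$ arithmetic operations and uses neither linear programming nor profit rates. One call to it, with the follower's profit counted twice, gives the leader a ratio of $2+\epsilon$ for arbitrary $a_i$. The same call gives $3/2+\epsilon$ if all $a_i\le 0$, or if all $a_i\ge0$ and the leader's capacity is at least the follower's.

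**Keywords:** Bilevel, Knapsack, Approximation scheme, Stackelberg

## 1. Introduction

The knapsack problem asks for a most profitable set of items whose weight does not exceed a given capacity. In its bilevel variants the decision is divided between a *leader*, who moves first, and a *follower*, who replies in his own interest. The leader may set the capacity, as in Dempe and Richter [3], share a knapsack with the follower, as in Mansi et al. [4], or take items away from him, as in DeNegre [5].

We consider the variant of Chen and Zhang [1]. The leader and the follower have capacities $W_1$ and $W_2$. Item $i$ pays $p_i$ to a player who packs it alone, and $p_i+a_i$ to each player if both pack it. The follower maximizes his own profit, while the leader wants the sum of the two profits to be large. The model is *competitive* if all $a_i\le0$, *beneficial* if all $a_i\ge0$, and *mixed* if the signs are unrestricted. Approximation ratios refer to the best total profit that the players could obtain by cooperating.

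Qiu and Kern [2] proved two results. Their Theorem 1 approximates the cooperative optimum within a factor $1-5/k$ in time $O(n^{2k+5}2^k\log W_1\log W_2)$. From this they obtained the leader's ratios in Fig. 1.

| Model | Ratio in [1] | Ratio in [2] and here | Lower bound |
|---|---|---|---|
| competitive | $2+\epsilon$ | $3/2+\epsilon$ | $3/2$ |
| beneficial, $W_1>W_2$ | $1+\sqrt2+\epsilon$ | $3/2+\epsilon$ (also for $W_1=W_2$) | $3/2$ |
| beneficial, $W_1<W_2$ | $2+\epsilon$ | $2+\epsilon$ | $2$ |
| mixed | – | $2+\epsilon$ | $2$ |

*Fig. 1. Ratios with respect to the cooperative optimum.*

The scheme in [2] has one greedy algorithm for each sign of $a_i$. Each is analyzed by induction, one of them moves items between the knapsacks, and the two are combined by guessing a division of the capacities. The leader's ratios take two further algorithms, factor revealing linear programs, and another division of the capacities for the mixed model.

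General methods already give shorter routes to the cooperative result. The problem is a two-dimensional multiple-choice knapsack problem, so the scheme of Patt-Shamir and Rawitz [6], which extends that of Frieze and Clarke [7], applies to it. That scheme needs a polynomial time linear programming algorithm and a bound on the fractional part of a basic solution. Closest to our argument are two methods that guess the most profitable items and then create slack in the constraints. Grandoni and Zenklusen [8] create the slack by discarding items in order of profit rate, and then call a multi-criteria scheme. Bringmann, Kulik and Węgrzycki [9, Section 3], who treat vector knapsack, create it from a basic solution of a linear program, and then use rounding and dynamic programming.

We prove both results of [2] by two simplifications.

* For the cooperative problem we keep the outline of [8,9], whose enumeration and rounding steps go back to Sahni [10] and Ibarra and Kim [11]. However, a relative slack of $1/n$ is enough, and *deleting a heaviest item* provides it. The slack argument thus becomes one inequality in which no profits occur. There are no fractional solutions or profit rates, and no items have to be excluded on account of their profit.
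* For the leader we start from inequality (3) of [2], a lower bound on the leader's value that is used there at the cooperative optimum. We *maximize this bound itself*. This gives one algorithm for all models, and the ratios follow by evaluating the bound at four explicit packings.

No result from the literature is used in the proofs. Section 2 defines the problems and gives the lower bound examples. Section 3 presents the approximation scheme, Section 4 treats the leader, and Section 5 contains closing remarks.

## 2. The bilevel problem and its cooperative version

Let $A=\{1,\dots,n\}$ be a set of items with weights $w_i>0$, profits $p_i\ge0$ and modifiers $a_i$ of any sign, and let $W_1,W_2\ge0$. All data are rational. We write $w(Z)=\sum_{i\in Z}w_i$, and likewise for other vectors. Running times count arithmetic operations, all on numbers of polynomial length.

A pair $(X,Y)$ of subsets of $A$ is *feasible* if $w(X)\le W_1$ and $w(Y)\le W_2$. The follower's profit and the total profit are
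$$g(X,Y)=p(Y)+a(X\cap Y),\qquad T(X,Y)=p(X)+p(Y)+2a(X\cap Y).$$
As in [2], ties are broken against the leader, whose problem is
$$\max\{V(X): w(X)\le W_1\},\qquad V(X)=\min\{T(X,Y): Y\text{ is a best reply to }X\}. \tag{P1}$$
Here a *best reply* to $X$ is an optimal solution of
$$\max\{g(X,Y): w(Y)\le W_2\}. \tag{P2}$$
The cooperative problem is
$$OPT=\max\{T(X,Y):(X,Y)\text{ feasible}\}. \tag{P3}$$

**Example.** The following instances show that no leader, whatever his running time, can improve on the lower bounds of Fig. 1. The first three bounds are known from [1,2], and the first instance is the example of [2]. Items are listed as $(w_i,p_i,a_i)$.

| Model | $(W_1,W_2)$ | Item 1 | Item 2 | A feasible pair | $\max_X T(X,\{2\})$ |
|---|---|---|---|---|---|
| competitive | $(1,2)$ | $(2,1,-1)$ | $(1,2,-1)$ | $T(\{2\},\{1\})=3$ | $2$ |
| beneficial | $(2,1)$ | $(1,0,1)$ | $(1,1,0)$ | $T(\{1,2\},\{1\})=3$ | $2$ |
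| beneficial | $(1,2)$ | $(1,0,1)$ | $(2,1,0)$ | $T(\{1\},\{1\})=2$ | $1$ |
| mixed | $(2,1)$ | $(1,0,1)$ | $(1,2,-1)$ | $T(\{1,2\},\{1\})=4$ | $2$ |

In each instance the follower can pack either item but not both. Item 1 pays him at most 1 and item 2 at least 1, so $\{2\}$ is always a best reply. Hence the last column, in which $X$ ranges over the leader's feasible sets, bounds $V(X)$ from above. The preceding column bounds $OPT$ from below.

### 2.1. Dynamic programming for separable objectives

Call an objective *separable* if it has the form
$$C(X,Y)=\sum_{i\in A}c_i(x_i,y_i),\qquad c_i(0,0)=0,$$
where $x,y$ are the incidence vectors of $X,Y$. The other three values of each $c_i$ are arbitrary rationals. For example, $T$ is separable.

Suppose that item $i$ has non-negative integer sizes $s^1_i$ and $s^2_i$ in the two knapsacks, and that both capacities equal an integer $m$. For $u,v\in\{0,\dots,m\}$, let $f_i(u,v)$ be the maximum of $C(X,Y)$ over $X,Y\subseteq\{1,\dots,i\}$ with $s^1(X)\le u$ and $s^2(Y)\le v$. Then $f_0=0$ and
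$$f_i(u,v)=\max_{\xi,\eta\in\{0,1\}}\big\{f_{i-1}(u-\xi s^1_i,\;v-\eta s^2_i)+c_i(\xi,\eta)\big\},$$
where terms with a negative argument are omitted. This standard recursion (*cf.* [2, Section 2.1]) finds an optimal pair in time $O(nm^2)$. It can equally be run on any subset of the items.

## 3. A polynomial time approximation scheme for (P3)

We round the weights so that the recursion can be used with $m=n^2$. For $R>0$, the *size of item $i$ relative to $R$* is
$$s_i=\lceil n^2w_i/R\rceil .$$
For $R=0$ we put $s_i=n^2+1$.

**Lemma 1.** *Let $Z\subseteq A$ be non-empty and let $h$ be a heaviest item of $Z$.*

*(a) If $s(Z)\le n^2$, then $w(Z)\le R$.*

*(b) If $w(Z)\le R$, then $s(Z\setminus\{h\})\le n^2$.*

**Proof.** Either hypothesis implies $R>0$. Part (a) holds because $w_i\le s_iR/n^2$. For (b), we have $w_h\ge w(Z)/n$, so $w(Z\setminus\{h\})\le(1-1/n)R$. Rounding adds less than 1 per item, hence
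$$s(Z\setminus\{h\})\le n^2(1-1/n)+n=n^2. \qquad\square$$

Let $C$ be a separable objective and let $k\ge1$ be an integer.

**Algorithm 1.** For every feasible pair $(F_1,F_2)$ with $|F_1\cup F_2|\le k$:

1. For $j=1,2$, let $s^j$ be the sizes relative to $R_j=W_j-w(F_j)$.
2. By dynamic programming, find $Z_1,Z_2\subseteq A\setminus(F_1\cup F_2)$ that maximize $C(Z_1,Z_2)$ subject to $s^1(Z_1)\le n^2$ and $s^2(Z_2)\le n^2$.
3. Record the pair $(F_1\cup Z_1,\,F_2\cup Z_2)$.

Return a recorded pair of largest value.

**Theorem 1.** *Let $C$ be separable, and let $C^*$ be its maximum over the feasible pairs. Algorithm 1 returns a feasible pair of value at least $(1-2/k)C^*$ in time $O(n^{k+5})$. In particular, this holds for (P3) with modifiers of arbitrary signs.*

**Proof.** Every recorded pair is feasible by Lemma 1(a). There are at most $\sum_{j\le k}\binom nj3^j\le e^3n^k$ iterations, and each takes time $O(n^5)$.

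Let $(X_1,X_2)$ be optimal. If $n\le k$, this pair is itself tried as $(F_1,F_2)$, and Step 2 adds a non-negative value. So assume $n>k$. Write $C^*=\sum_i\gamma_i$, where $\gamma_i$ is the term of item $i$ in $C(X_1,X_2)$. Each $\gamma_i$ is non-negative, since otherwise removing $i$ from both knapsacks would increase the value. Let $H$ consist of $k$ items with the largest $\gamma_i$. Then
$$\gamma_i\le C^*/k\qquad\text{for all } i\notin H. \tag{1}$$

Consider the iteration with $F_j=X_j\cap H$, in which $w(X_j\setminus H)\le R_j$ for $j=1,2$. Choose a heaviest item from each non-empty set $X_j\setminus H$, and delete the chosen items from both sets. By Lemma 1(b), what remains of $(X_1\setminus H,\,X_2\setminus H)$ is admissible in Step 2. At most two items were deleted, and they lie outside $H$. By separability and (1), the pair recorded in this iteration has value at least $C^*-2C^*/k$. $\square$

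Theorem 1 implies Theorem 1 of [2], in both the factor and the running time.

## 4. An approximation algorithm for the leader

Define
$$\Phi(X,Y)=p(X)+2g(X,Y)=T(X,Y)+p(Y). \tag{2}$$
This objective is separable, with $c_i(x_i,y_i)=p_ix_i+2p_iy_i+2a_ix_iy_i$.

**Algorithm 2.** Run Algorithm 1 with $C=\Phi$, obtaining a pair $(X,Y)$. Pack $X$.

For the analysis, let $\Phi^*$ be the maximum of $\Phi$ over the feasible pairs, and let
$$K=\max\{p(Y):w(Y)\le W_2\}.$$
The algorithm does not need either number.

### 4.1. The follower's reply

The first lemma is inequality (3) of [2], stated for an arbitrary feasible pair.

**Lemma 2.** *Every feasible pair $(X,Y)$ satisfies $V(X)\ge\Phi(X,Y)-K$.*

**Proof.** Any best reply $Z$ to $X$ maximizes $g(X,\cdot)$, and therefore also $\Phi(X,\cdot)$. By (2),
$$T(X,Z)=\Phi(X,Z)-p(Z)\ge\Phi(X,Y)-K. \qquad\square$$

### 4.2. The mixed, beneficial and competitive models

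Put
$$\rho=\begin{cases}3/2&\text{if all }a_i\le0,\\ 3/2&\text{if all }a_i\ge0\text{ and }W_1\ge W_2,\\ 2&\text{otherwise.}\end{cases}$$

**Lemma 3.** *We have $\Phi^*-K\ge\Phi^*/2$ and $\Phi^*-K\ge OPT/\rho$.*

**Proof.** Let $(X^*,Y^*)$ be optimal for (P3), and choose $S$ with $w(S)\le W_2$ and $p(S)=K$. Then
$$\Phi^*\ge\Phi(X^*,Y^*)=OPT+p(Y^*), \tag{3}$$
$$\Phi^*\ge\Phi(\emptyset,S)=2K. \tag{4}$$
Hence $\Phi^*-K\ge\Phi^*/2\ge OPT/2$ for every instance. It remains to treat the two cases with $\rho=3/2$.

*Case 1: all $a_i\ge0$ and $W_1\ge W_2$.* The pair $(S,S)$ is feasible, so $\Phi^*\ge\Phi(S,S)\ge3K$. Thus $\Phi^*-K\ge\frac23\Phi^*\ge\frac23OPT$.

*Case 2: all $a_i\le0$.* Here $p(X^*)+p(Y^*)\ge OPT$. Moreover,
$$\Phi^*\ge\Phi(X^*\setminus S,\,S)=p(X^*\setminus S)+2K\ge p(X^*)+K. \tag{5}$$
Adding (3), (4) and (5) gives $3\Phi^*\ge2\,OPT+3K$. $\square$

### 4.3. The approximation ratio

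**Theorem 2.** *Let $\epsilon>0$ and $k=\lceil8/\epsilon\rceil+4$. In time $O(n^{k+5})$, Algorithm 2 finds a set $X$ with $w(X)\le W_1$ and*
$$OPT\le(\rho+\epsilon)\,V(X).$$

**Proof.** Apply Lemma 2, Theorem 1 and the two parts of Lemma 3, in this order:
$$V(X)\ \ge\ \Phi(X,Y)-K\ \ge\ (\Phi^*-K)-\frac2k\Phi^*\ \ge\ \Big(1-\frac4k\Big)(\Phi^*-K)\ \ge\ \Big(1-\frac4k\Big)\frac{OPT}{\rho}.$$
Since $\rho\le2$, we have $\rho/(1-4/k)=\rho+4\rho/(k-4)\le\rho+\epsilon$. $\square$

Together with the example in Section 2, this proves the last two columns of Fig. 1.

## 5. Remarks

The proof also covers a follower who optimizes only approximately (*cf.* [2, Remark 3]). Suppose that his reply $Z$ earns at least $1-\delta$ times his optimum, where $\delta\ge0$ and $2\delta+4/k<1$. By (2), $\Phi(X,Z)\ge(1-\delta)\Phi(X,Y)\ge(1-\delta-2/k)\Phi^*$. The calculation in Theorem 2 then gives $T(X,Z)\ge(1-2\delta-4/k)\,OPT/\rho$.

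Lemmas 2 and 3 show that the value of (P1) is at least $OPT/\rho$. If ties are instead broken in the leader's favor, the value is still at most $OPT$. In each feasible pair listed in the example, the second set is a best reply to the first. So in each row of Fig. 1, $\rho$ is also the worst-case ratio between the optimistic and the pessimistic value, as observed in [2].

As in [1,2], tightness refers to the comparison with the cooperative optimum. The examples do not exclude better approximation ratios with respect to the value of (P1) itself.
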